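# Strengthening strong Chvátal–Gomory cuts, with a performance guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *strong Chvátal–Gomory* cuts of Letchford and Lodi are cutting planes for pure integer programs, computed from the fractional parts of a single row. We determine which of their coefficients can be increased using these fractional parts alone. An explicit cut increases all such coefficients at once, each by more than a third of the largest amount possible in this setting. We also give a $(1-\varepsilon)$-approximation scheme for the best weighted increase, and show that the exact optimum is NP-hard to find. Running times are polynomial in the input size, in $1/\varepsilon$, and in the reciprocal of the fractional part of the right-hand side.

*Keywords:* Integer programming; Cutting planes; Lifting; Approximation algorithms

## 1. Introduction

Many general-purpose cutting planes are obtained by rounding a single valid inequality. The oldest are the *fractional* cuts of Gomory [7] and the *Chvátal–Gomory* (CG) cuts [2]. Letchford and Lodi [11] showed that a CG cut is dominated by a *strong* CG cut, which again has integer coefficients. Strong CG cuts are dominated in turn by suitable *two-step mixed-integer rounding* (MIR) cuts of Dash and Günlük [5], and Kianfar and Fathi [10] extended these to any number of steps. As far as we know, none of these results says how much of the possible strengthening is achieved.

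Here we strengthen the strong CG cut with such a guarantee. The benchmark is the set of all dominating cuts whose validity follows from the fractional parts of the row. Section 2 recalls the earlier procedures. Section 3 gives an explicit cut which raises every coefficient that any benchmark cut raises, and by more than a third as much. It also gives a row on which our procedure yields a facet, while no MIR cut from that row, with any number of steps, strictly dominates the strong CG cut. Section 4 shows how to obtain a fraction $1-\varepsilon$ of the best weighted increase with integer coefficients of controlled size, and why the exact optimum is hard to find. The running times depend polynomially on the parameter $k$ defined below, which the scaling recommended in [11] makes equal to 1.

We use the following notation. Let $P=\{x\in\mathbb R^n_+ : Ax\le b\}$, let $P_I$ be the convex hull of its integer points, and let $N=\{1,\dots,n\}$. The $i$th unit vector is $\mathbf 1_i$. A multiplier vector $\lambda\ge0$ gives the *row* $\lambda^{\mathrm T}Ax\le\lambda^{\mathrm T}b$, which we write as

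$$\sum_{i\in N}a_ix_i\le a_0. \tag{1}$$

All data are rational. We put $f_i=a_i-\lfloor a_i\rfloor$ for $i=0,\dots,n$ and assume $f_0>0$. The integer $k\ge1$ is defined by $1/(k+1)\le f_0<1/k$.

## 2. Known results

### 2.1. Chvátal–Gomory cuts and strong Chvátal–Gomory cuts

It is convenient to introduce the integer variable

$$z=\lfloor a_0\rfloor-\sum_{i\in N}\lfloor a_i\rfloor x_i .$$

Every non-negative integer solution of (1) then gives a point of

$$K=\Big\{(x,z)\in\mathbb Z^n_+\times\mathbb Z:\ \sum_{i\in N}f_ix_i\le f_0+z\Big\}.$$

An inequality $\sum_i g_ix_i\le z$ stands for the cut $\sum_i(\lfloor a_i\rfloor+g_i)x_i\le\lfloor a_0\rfloor$. It is valid for $K$ exactly when this cut is valid for all rows with the given fractional parts. Indeed, each point $(x,z)\in K$ arises from the row with $a_i=f_i$ and $a_0=f_0+z$. All our statements about best possible cuts refer to $K$.

In this notation the CG cut is $0\le z$, and the main theorem of [11] reads as follows.

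**Proposition 1** (Letchford and Lodi [11]). *For $i\in N$ let*

$$p_i=\max\Big\{0,\Big\lceil \frac{k(f_i-f_0)}{1-f_0}\Big\rceil\Big\}.$$

*Then the strong CG cut*

$$\sum_{i\in N}p_ix_i\le(k+1)z \tag{2}$$

*is valid for $K$, dominates the CG cut, and has Chvátal rank at most 2.*

Viewed as a function of one coefficient, this rule can be improved only at its breakpoints (see [4,5]). Further progress must therefore depend on which fractional parts actually occur in the row.

### 2.2. Mixed-integer rounding cuts and variants

Let $\delta=1-f_0$. The cuts in this subsection have the form

$$\sum_{i\in N}\big(1-h(1-f_i)\big)x_i\le z, \tag{3}$$

where $h$ is non-decreasing and subadditive on $[0,1]$, with $h(0)=0$ and $h=1$ on $[\delta,1]$. The ordinary MIR cut has $h(u)=\min\{1,u/\delta\}$. For $0<\alpha<\delta$, write $\tau=\lceil\delta/\alpha\rceil$ and $\rho=\delta-(\tau-1)\alpha$.

**Proposition 2** (Dash and Günlük [5]). *Suppose that $\delta<\tau\alpha\le1$, and define $h$ on $[0,\delta]$ by*

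$$h(j\alpha+u)=\frac{j+\min\{1,u/\rho\}}{\tau}\qquad(j\in\mathbb Z_+,\ 0\le u<\alpha).$$

*Then the two-step MIR cut (3) is valid for $K$. For a suitable $\alpha$, it dominates (2).*

Kianfar and Fathi [10] obtain multi-step (or "$n$-step") MIR cuts by repeating this construction inside the increasing pieces of $h$, in the same way in each piece. Hence every MIR function, with any number of steps, satisfies

$$h(u+\alpha)=h(u)+1/\tau\qquad(0\le u\le\delta-\alpha) \tag{4}$$

for some $\alpha\in(0,\delta)$. For the ordinary MIR cut, take $\alpha=\delta/2$.

### 2.3. Lifting and tilting

A cut can also be strengthened by optimizing over a relaxation. Examples are the tilting procedure of Chvátal et al. [3] and the exact knapsack separation of Fukasawa and Goycoolea [6], both of which solve integer programs as subproblems. For 0–1 knapsack polytopes, it is already hard to recognize valid inequalities [9] and facets [1].

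We borrow three ideas from earlier work. The first is to tilt a cut about the face that it induces, as in [3]. The second, used by Zemel [16], is to index a dynamic program by the small coefficients of the cut and not by those of the row. The third is to solve group problems as shortest path problems, following Gomory [8].

## 3. A new strengthening procedure

The procedure applies to any *cut of order $D$*. By this we mean an inequality

$$\sum_{i\in N}p_ix_i\le Dz \tag{5}$$

that is valid for $K$, where $p\in\mathbb Z^n$ and $D$ is a positive integer. The CG cut has order 1 and the strong CG cut has order $k+1$. An *improvement* of (5) is a vector $\gamma\in\mathbb R^n_+$ such that $\sum_i(p_i+\gamma_i)x_i\le Dz$ is valid for $K$.

Define

$$R=Df_0,\qquad r_i=Df_i-p_i,\qquad \ell=Dz-\sum_{i\in N}p_ix_i .$$

Thus $\ell$ is the slack of (5). For $x\in\mathbb Z^n_+$ and $z\in\mathbb Z$,

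$$(x,z)\in K\iff\sum_{i\in N}r_ix_i\le R+\ell. \tag{6}$$

The point $(m\mathbf 1_i,\lceil mf_i\rceil)$ lies in $K$ for every positive integer $m$. Letting $m\to\infty$, we see that every improvement satisfies

$$\gamma_i\le r_i\qquad(i\in N). \tag{7}$$

In particular, taking $\gamma=0$ gives $r_i\ge0$.

For a residue $j$ modulo $D$, let

$$d(j)=\min\Big\{\sum_{i\in N}r_ix_i:\ x\in\mathbb Z^n_+,\ \sum_{i\in N}p_ix_i\equiv j \pmod D\Big\},$$

with $d(j)=\infty$ if there is no such $x$. Call an index $i$ *free* if $r_i+d(-p_i)>R$, and *locked* otherwise. Let $F$ be the set of free indices.

**Theorem 1.** *Let (5) be a cut of order $D$.*

(a) *The following inequality is valid for $K$:*

$$\sum_{i\in N}p_ix_i+\sum_{i\in F}\frac{r_i}{1+R}\,x_i\le Dz. \tag{8}$$

(b) *For every integer $q\ge1/R$, so is*

$$\sum_{i\in N}qp_ix_i+\sum_{i\in F}\Big(\Big\lceil\frac{(q+1)r_i}{1+R}\Big\rceil-1\Big)x_i\le qDz. \tag{9}$$

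(c) *Every improvement $\gamma$ has $\gamma_i=0$ for $i\notin F$ and $\gamma_i\le r_i$ for $i\in F$. Moreover, $r_i>f_0$ for $i\in F$.*

(d) *The set $F$ can be computed with $O(n+D^2)$ arithmetic operations.*

**Proof.** By (6), the points of $K$ with $\ell=0$ correspond to the vectors $x\in\mathbb Z^n_+$ with $p^{\mathrm T}x\equiv0\pmod D$ and $r^{\mathrm T}x\le R$. Subject to this congruence and to $x_i\ge1$, the least value of $r^{\mathrm T}x$ is $r_i+d(-p_i)$. Hence $i$ is locked if and only if some point of $K$ has $\ell=0$ and $x_i\ge1$.

Such a point forces $\gamma_i=0$. Together with (7), this gives the first sentence of (c). If $r_i\le f_0$, then $x=D\mathbf 1_i$ shows that $i$ is locked, which gives the second.

To prove (a) and (b), take $(x,z)\in K$. If $x_i=0$ for all $i\in F$, both inequalities reduce to (5). Otherwise $\ell\ne0$ by the first paragraph. Since $\ell$ is a non-negative integer, $\ell\ge1$, and (6) gives

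$$\sum_{i\in F}r_ix_i\le R+\ell\le(1+R)\ell.$$

This is (8).

Now let $e_i=\lceil(q+1)r_i/(1+R)\rceil-1$, so that $e_i<(q+1)r_i/(1+R)$. Some free variable is positive, and $qR\ge1$ implies $q+1\le q(1+R)$. Therefore

$$\sum_{i\in F}e_ix_i<\frac{(q+1)(R+\ell)}{1+R}=q+1+\frac{q+1}{1+R}(\ell-1)\le q\ell+1.$$

The left-hand side is an integer, so it is at most $q\ell$. This is (9).

For (d), form the digraph on the residues modulo $D$ with an arc of length $r_i\ge0$ from $j$ to $j+p_i$, for all $i$ and $j$. Then $d(j)$ is the distance from $0$ to $j$. Among indices whose $p_i$ are congruent, only one with least $r_i$ is needed. After this reduction, Dijkstra's algorithm takes $O(D^2)$ operations. □

We refer to (8) as the *tilted* cut and to (9) as its *integral version*. For the strong CG cut we obtain the following sharpening of Proposition 1.

**Corollary 1.** *Let (5) be the strong CG cut, so that $R=(k+1)f_0$ and $r_i=(k+1)f_i-p_i$. Then*

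$$\sum_{i\in N}\big((k+1)\lfloor a_i\rfloor+p_i\big)x_i+\sum_{i\in F}\frac{r_i}{1+R}\,x_i\le(k+1)\lfloor a_0\rfloor \tag{10}$$

*is valid for $P_I$, dominates the strong CG cut, and can be computed with $O(n+k^2)$ arithmetic operations. Moreover:*

(i) *If some improvement raises a coefficient by $\gamma_i>0$, then (10) raises it by more than $\gamma_i/3$.*

(ii) *The integral version is valid for all $q\ge1$. For $q\ge2k+1$, it raises the coefficient of every free variable.*

(iii) *For no value of $f_0$ can the factor $1/(1+R)$ be replaced by a larger one that is valid for all rows.*

**Proof.** We have $1\le R<(k+1)/k\le2$. So the first assertion, (i), and the first sentence of (ii) follow from Theorem 1. If $q\ge2k+1$ and $i\in F$, then $(q+1)r_i>2(k+1)f_0=2R\ge1+R$. Hence $e_i\ge1$, which completes (ii).

For (iii), write $D=k+1$ and take $n=1$ and $f_1=1-(1-f_0)/(D+1)$. Then $p_1=D-1$ and $r_1=(1+R)/(D+1)$. Since $p_1$ is coprime to $D$, we have $r_1+d(-p_1)=Dr_1$. This exceeds $R$ because $D>R$, so the index is free. The point $(x_1,z)=(D+1,D)$ lies in $K$ and has $\ell=1$. Thus every improvement has $\gamma_1\le1/(D+1)=r_1/(1+R)$. □

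The rounding in (9) is that of a dual-feasible function of Vanderbeck [15] (see also [4]), and a similar device occurs in the proof in [11]. In fact, for $k\le2$, applying (9) to the ordinary CG cut with $q=k+1$ returns exactly (2).

Theorem 1 can also be applied to a two-step or multi-step MIR cut with rational parameters. It then returns a strictly stronger cut whenever $K$ admits one. The order $D$ may be large in that case, which affects both the running time and the factor $1/(1+R)$.

**Example 1.** Suppose that $f_0\ge\frac12$, so that $k=1$, and that $N_1=\{i\in N:f_i>f_0\}$ is non-empty. Let $\mu$ be the least $f_i$ with $i\in N_1$. Then $d(1)=2\mu-1$, and

$$F=\{i\in N_1:\ f_i+\mu>1+f_0\}.$$

The strong CG cut is $3\sum_{i\in N_1}x_i\le6z$. The integral version with $q=3$ is

$$3\sum_{i\in N_1\setminus F}x_i+4\sum_{i\in F}x_i\le6z.$$

If $F$ is empty, no non-zero improvement exists.

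The next example shows that the procedure can succeed where the cuts of Section 2.2 cannot.

**Example 2.** Let $P=\{x\in\mathbb R^3_+:41x_1+39x_2+11x_3\le160\}$ and $\lambda=1/50$. Then $f_0=\frac15$, $k=4$, and the strong CG cut is

$$4x_1+3x_2+x_3\le15.$$

Here $R=1$ and $r=(0.1,\,0.9,\,0.1)$. We find $d(1)=d(4)=0.1$ and $d(2)=0.2$, so $F=\{2\}$. The integral version with $q=2$ is

$$8x_1+7x_2+2x_3\le30.$$

It is tight at the affinely independent feasible points $(2,2,0)$, $(3,0,3)$ and $(2,0,7)$, so it induces a facet of $P_I$.

**Proposition 3.** *For the row of Example 2, no MIR cut (3), with any number of steps and any parameters, strictly dominates the strong CG cut.*

**Proof.** Measure the arguments of $h$, and also $\alpha$ and $\rho$, in units of $1/50$, so that $\delta=40$. A dominating cut has $h(9)\le\frac15$ and $h(39)\le\frac45$. Since indices 1 and 3 are locked, it suffices to show that $h(11)\ge\frac25$.

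Subadditivity gives $h(1)\ge h(40)-h(39)\ge\frac15$, so $h=\frac15$ on $[1,9]$. By (4) this forces $\alpha>8$, and hence $2\le\tau\le5$. Applying (4) $\tau-1$ times gives $h(\rho)=1/\tau$ and, if $\rho\ge1$,

$$h(\rho-1)=h(39)-\frac{\tau-1}{\tau}\le\frac1\tau-\frac15. \tag{11}$$

If $\tau=2$, then $h(\rho)=\frac12>2h(9)\ge h(18)$, so $\rho>18$. Then (11) yields $1=h(40)\le3h(40/3)\le3h(\rho-1)\le\frac9{10}$, a contradiction.

If $\tau\in\{3,4\}$, then $h(\rho)>\frac15$, so $\rho>9$. Then (11) yields $h(\rho-1)\le\frac2{15}<h(1)$, again a contradiction.

Thus $\tau=5$, and so $\alpha<10$. If $\rho>1$, then (11) makes $h$ vanish on $[0,\rho-1]$, and subadditivity gives $h(40)=0$, which is false. Hence $\rho\le1$ and $h(11)\ge h(\alpha+\rho)=\frac25$. □

We now turn to Chvátal rank. The bound of 2 in Proposition 1 does not carry over to our cuts. When $k=1$, no improvement can preserve it relative to the linear relaxation of $K$. The proof adapts the classical planar example of large rank [14, Section 23.3].

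**Proposition 4.** *Suppose that $f_0\ge\frac12$. Every cut obtained from (2) by a non-zero improvement has Chvátal rank at least 3 with respect to the linear relaxation of $K$.*

**Proof.** Let $j$ satisfy $\gamma_j>0$. Then $j\in F$, so $p_j=1$ by Example 1, and the cut is violated by $(\mathbf 1_j,\frac12)$. It therefore suffices to show that

$$v^t=\Big(\frac t2\,\mathbf 1_j,\ \frac{t-1}2\Big)$$

lies in the $t$th Chvátal closure for all $t\ge0$. For $t=0$ this holds because $f_0\ge\frac12$.

Assume the claim for $t$, and let $\pi^{\mathrm T}x+\beta z\le\pi_0$ be valid for the $t$th closure, with $\pi$ and $\beta$ integral. The points $(0,m)$ and $(m\mathbf 1_j,\lceil mf_j\rceil)$ of $K$, for $m\in\mathbb Z_+$, show that $\pi_0\ge0$, $\beta\le0$ and $\pi_j+\beta f_j\le0$.

If $\pi_j=\beta=0$, the left-hand side at $v^{t+1}$ is $0\le\lfloor\pi_0\rfloor$. Otherwise $f_j<1$ implies $\pi_j+\beta<0$, so $\pi_j+\beta\le-1$. The left-hand side at $v^t$ is a multiple of $\frac12$ not exceeding $\pi_0$, and at $v^{t+1}$ it is smaller by at least $\frac12$. So it is again at most $\lfloor\pi_0\rfloor$. □

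To end this section, we translate Corollary 1 to fractional cuts. Consider a tableau row

$$x_B+\sum_{i\in N}a_ix_i=a_0,$$

where $x_B$ is basic, $N$ now indexes the non-basic variables, and all variables are non-negative integers. The *strong fractional cut* of [11] is $\sum_i\phi_ix_i\ge f_0$, where $\phi_i=f_i-p_i/(k+1)$.

**Theorem 2.** *With $R$ and $F$ as in Corollary 1, every non-negative integer solution of the tableau row satisfies*

$$\sum_{i\in N\setminus F}\phi_ix_i+\frac{R}{1+R}\sum_{i\in F}\phi_ix_i\ge f_0,$$

*where $\frac12\le R/(1+R)<\frac23$.*

**Proof.** Put $z=\lfloor a_0\rfloor-x_B-\sum_i\lfloor a_i\rfloor x_i$. Then $\sum_if_ix_i=f_0+z$, so $(x,z)\in K$. Subtract $1/(k+1)$ times (8) from this equation, and use $r_i=(k+1)\phi_i$ and $1\le R<2$. □

## 4. Computational complexity

Our evidence for the strength of the new cuts is theoretical; we have not run experiments. In this section we ask how close one can come to the best improvement.

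Given weights $w\in\mathbb Q^n_+$, let $\mathrm{OPT}$ be the maximum of $w^{\mathrm T}\gamma$ over all improvements of (5). The maximum exists because the improvements form a closed set, which is bounded by (7). If $w$ is the point to be separated, then $w^{\mathrm T}\gamma$ is the extra violation gained. The tilted cut attains at least $\mathrm{OPT}/(1+R)$ for every $w$ simultaneously. When $w$ is known, we can do better.

**Theorem 3.** *Let a cut (5) of order $D$, weights $w\ge0$ and a rational $\varepsilon\in(0,1)$ be given, and let $q=\lceil3(1+R)/(\varepsilon f_0)\rceil$. In time polynomial in the input size, $D$, $k$ and $1/\varepsilon$, one can find $e\in\mathbb Z^n_+$ such that*

$$\sum_{i\in N}(qp_i+e_i)x_i\le qDz \tag{12}$$

*is valid for $K$ and $w^{\mathrm T}e/q\ge(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** We first show how to test (12) exactly when $0\le e\le qr$. Write $D'=qD$, $p'=qp+e$ and $r'=qr-e\ge0$. Define $d'$ from these data in the same way as $d$.

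The equivalence (6) does not depend on validity, so it also holds for the primed data. Hence some point of $K$ violates (12) by the integer $j\ge1$ if and only if $d'(j)\le D'f_0-j$. Since $d'\ge0$, only $j<D'$ needs checking. One shortest path computation on $D'$ nodes therefore either proves (12) valid or finds a violating point of $K$ with $\sum_ix_i<D'$.

We use this test within the switching subgradient method of Polyak [13]. Put

$$C=1+R,\qquad\eta=\frac{\varepsilon}{3C},\qquad W=\sum_{i\in F}w_ir_i.$$

If $W=0$, then $\mathrm{OPT}=0$ by Theorem 1(c), and we return $e=0$. Otherwise let $u_i=w_ir_i/W$ for $i\in F$. Start from $y=0\in[0,1]^F$ and perform the following steps $\lceil nC^2/\eta^2\rceil$ times.

1. Set $e_i=\lfloor q(1-\eta)r_iy_i\rfloor$ for $i\in F$ and $e_i=0$ otherwise. Test (12).
2. If (12) is valid, record $e$ and set $s=u$.
3. If not, take a violating point $(x,z)\in K$, let $\ell$ be its slack in (5), and set $s_i=-r_ix_i/\ell$ for $i\in F$.
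4. Replace $y$ by the projection of $y+(\eta/C^2)s$ onto $[0,1]^F$.

Return the recorded vector with the largest value of $w^{\mathrm T}e$.

In step 3 we have $e^{\mathrm T}x>q\ell\ge0$. So some free variable is positive, and $\ell\ge1$. By (6), $\|s\|_1\le(R+\ell)/\ell\le C$. In step 2, $\|s\|_1=1$. Thus $\|s\|_2\le C$ in every iteration.

Let $\gamma^*$ be an optimal improvement and let $y^*_i=\gamma^*_i/r_i$ for $i\in F$. By Theorem 1, $y^*\in[0,1]^F$ and

$$V:=u^{\mathrm T}y^*=\mathrm{OPT}/W\ge1/C.$$

Call an iteration *good* if (12) is valid and $u^{\mathrm T}y\ge V-\eta$. We claim that every other iteration has

$$s^{\mathrm T}(y^*-y)>\eta.$$

This is immediate if step 2 is taken. If step 3 is taken, then

$$\ell<e^{\mathrm T}x/q\le(1-\eta)\sum_{i\in F}r_iy_ix_i,$$

so $-s^{\mathrm T}y>1/(1-\eta)>1+\eta$. On the other hand, $-s^{\mathrm T}y^*\le1$ because $\gamma^*$ is an improvement. This proves the claim.

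Projection onto the box does not increase the distance to $y^*$. So each iteration that is not good reduces $\|y-y^*\|_2^2$ by more than $2\eta^2/C^2-\eta^2/C^2=\eta^2/C^2$. Initially this quantity is at most $n$, so some iteration is good.

In a good iteration, using $r_i>f_0$ on $F$ and $qf_0\ge1/\eta$, we obtain

$$\frac{w^{\mathrm T}e}{q}\ge\sum_{i\in F}w_i\Big((1-\eta)r_iy_i-\frac1q\Big)\ge W\big((1-\eta)(V-\eta)-\eta\big)\ge W(V-\eta V-2\eta).$$

Since $CV\ge1$ and $C\ge1$, the last expression is at least $(1-3C\eta)WV=(1-\varepsilon)\mathrm{OPT}$.

Finally, $C\le1+D$ and $1/f_0\le k+1$. So $D'$ and the number of iterations are polynomially bounded. Each iteration adds to $y$ a rational vector of polynomial size, so all numbers keep polynomial size. □

For the strong CG cut we have $q\le\lceil6(k+1)/\varepsilon\rceil$, so (12) has order $O(k^2/\varepsilon)$, whatever the number of variables and the denominators in the row. The cut dominates (2) and achieves at least a fraction $1-\varepsilon$ of the gain of every other dominating cut valid for $K$, including those of Section 2.2. By Proposition 3, the cuts of Section 2.2 guarantee no positive fraction in return. Theorem 3 may also be applied to the ordinary CG cut, and the comparison is then with all of its strengthenings that are valid for $K$.

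Our last result shows that, unless P = NP, one can neither take $\varepsilon=0$ nor replace $k$ by $\log k$ in the running times.

**Theorem 4.** *For the strong CG cut, the following problems are NP-hard.*

(a) *Finding an improvement that is componentwise maximal, even when $f_0=\frac12$. In particular, it is NP-hard to find one that maximizes $\sum_i\gamma_i$.*

(b) *Deciding whether a given index is locked, when $f_0$ is encoded in binary and $k$ is unrestricted.*

**Proof.** We reduce from the following NP-complete problem [12]: given positive integers $s_1,\dots,s_m$ and $B$, decide whether

$$\sum_{i=1}^ms_ix_i=B \tag{13}$$

has a solution in $\mathbb Z^m_+$.

(a) We first normalize the instance. Let $G=2\prod_is_i$. Replace the sizes by $Gs_1,\dots,Gs_m,GB+1$ and the target by $2GB+1$. The new item cannot be used twice, and by parity it must be used once, so the answer is unchanged. The new target is coprime to all the new sizes. We may therefore assume that $m\ge2$, that all $s_i\ge2$, and that $M=\prod_is_i$ exceeds $B$ and is coprime to it.

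Compute $T\in\{2,\dots,M+1\}$ with $BT\equiv-1\pmod M$, and let $L=MT$. Set $n=m+1$, $t_i=M/s_i$ for $i\le m$, and $t_n=T$. Each $t_i$ is a divisor of $L$ and is at least 2. Define

$$f_0=\frac12,\qquad f_i=1-\frac{L}{2(L-1)t_i}\quad(i\in N).$$

Then $\frac12<f_i<1$, so the strong CG cut is $\sum_i\frac12x_i\le z$.

For $(x,z)\in\mathbb Z^n_+\times\mathbb Z$, put $\sigma=\sum_ix_i/t_i$ and $\nu=\sum_ix_i-z$. Rearranging the constraint of $K$ gives

$$(x,z)\in K\iff\sigma\ge(2\nu-1)(1-1/L).$$

The points with $x=t_i\mathbf 1_i$ and $\nu=1$ lie in $K$. So every valid inequality $\sum_ig_ix_i\le z$ has $g_i\le g^*_i:=1-1/t_i$. Note that $g^*_i\ge\frac12$.

The inequality $\sum_ig^*_ix_i\le z$ is the same as $\sigma\ge\nu$. It holds trivially when $\nu\le0$. It holds on $K$ when $\nu\ge2$, since then $(2\nu-1)(1-1/L)\ge\frac23(2\nu-1)\ge\nu$. As $\sigma$ is a multiple of $1/L$, the inequality is therefore invalid exactly when some $x\in\mathbb Z^n_+$ has $\sigma=1-1/L$, that is,

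$$T\sum_{i=1}^ms_ix_i+Mx_n=MT-1. \tag{14}$$

In a solution of (14), the sum $S=\sum_{i\le m}s_ix_i$ satisfies $S<M$ and $TS\equiv TB\pmod M$. Hence $S=B$. Conversely, a solution of (13) extends to one of (14) with $x_n=(MT-1-BT)/M\in\mathbb Z_+$.

Thus, if (13) has no solution, $g^*$ is valid and corresponds to the unique maximal improvement. If (13) has a solution, no improvement corresponds to $g^*$. Any maximal improvement therefore decides (13).

(b) Return to an arbitrary instance of (13), and assume without loss of generality that $s_i\le B$ for all $i$. Let $D=2B+1$, $n=m+1$, and

$$f_0=\frac1D,\qquad f_i=\frac{s_i+s_i/(2B)}{D}\quad(i\le m),\qquad f_n=\frac{B+3/2}{D}.$$

Then $k+1=D$ and $R=1$. For $i\le m$ we have $p_i=s_i$ and $r_i=s_i/(2B)$, while $p_n=B+1$ and $r_n=\frac12$.

Index $n$ is locked if and only if $d(-p_n)\le\frac12$, and $-p_n\equiv B\pmod D$. A vector $x\in\mathbb Z^n_+$ with $r^{\mathrm T}x\le\frac12$ is of one of two kinds. Either $x=\mathbf 1_n$, whose residue is $B+1$, or $x_n=0$ and $\sum_{i\le m}s_ix_i\le B$. In the second case the residue is $B$ exactly when (13) holds. So $n$ is locked if and only if (13) has a solution. □
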